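# Time-invariant one-layer algorithms for nonsmooth distributed optimization need a penalty parameter in dimension at least two

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact penalty methods solve distributed convex problems with one state vector per agent, at the price of a parameter that must be matched to the costs. This paper shows that the price cannot be avoided. We study time-invariant continuous-time algorithms in which $m\ge2$ agents store and exchange only their estimates in $\mathbb R^n$, $n\ge2$. The feedback is locally bounded and may be discontinuous. Its solutions are those of a convex-valued differential inclusion that is upper semicontinuous in the states and the costs. We prove that on no graph, not even the complete one, does such an algorithm converge from every initial point for all nonsmooth strongly convex costs. If it converges whenever each cost is $\frac12\|x\|^2$ plus a convex function with Lipschitz constant below $L$, then its chattering speed times its sensitivity to input errors is at least $L\chi/2$, where $\chi$ is a cut parameter of the graph. A weighted penalty algorithm attains this bound within a factor of eight times the maximum degree. Both lower bounds come from a structure theorem for the averaged dynamics at consensus.

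**Keywords** Multi-agent systems · Distributed optimization problem · Penalty method · Differential inclusion · Topological degree

## Introduction

In distributed optimization, a network of agents minimizes a sum of private costs while each agent communicates only with its neighbors. Continuous-time algorithms for this task are meant to be realized by circuits or moving vehicles, so the number of state variables is an important part of their cost. We call an algorithm *one-layer* if the only state of each agent is its estimate of the solution.

Conventional algorithms add a multiplier vector to each estimate [17], and under regularity assumptions some addition is necessary. Shi et al. [14] showed that a class of continuous one-layer controls reaches the exact optimum only if the local costs have a common minimizer. In discrete time, impossibility was proved for continuous updates by Qu and Li [11] and for linear updates by Sundararajan et al. [15].

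Discontinuous coupling escapes these results. Penalizing disagreement by a sum of norms gives one-layer subgradient algorithms that are exact once the penalty parameter exceeds a threshold [2,7,19]. For scalar variables, Ben-Ameur et al. [2] characterized the threshold by cuts, and Zhang et al. [19] gave an explicit bound that is tight on some graphs. The threshold depends on the costs of all agents. Known remedies update the gains through extra states [8,20] or increase the penalty in an outer loop [16].

Wen and Qin [18] applied the penalty method to nonsmooth constrained problems in $\mathbb R^n$ in order to save state variables. They named the calculation of the penalty parameters as its weakness and proposed to look for an algorithm independent of the penalty method. This raises two questions. Can the parameter be removed while the saving is kept? If it cannot, can a different feedback make it much smaller? The earlier impossibility results exclude discontinuous feedback, and the known thresholds concern one particular algorithm, so neither answers these questions. Our contributions are as follows. All of them concern the time-invariant model of Definition 1, with $m\ge2$ and $n\ge2$.

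1. We prove a structure theorem for one-layer algorithms that are exact for nonsmooth costs. At consensus, on a convex family of chattering patterns that realizes every admissible zero-sum gradient profile, the condition for an agent to be at rest has the form of the optimality condition of an exact penalty method (Theorem 1).
2. No one-layer algorithm is exact for all nonsmooth strongly convex costs, whatever the graph (Theorem 2). A two-agent example shows that neither nonsmoothness nor $n\ge2$ can be dropped.
3. We define an effective penalty parameter $\Lambda$ for an arbitrary one-layer algorithm. Exactness up to the Lipschitz bound $L$ forces $\Lambda\ge L\chi/2$, and a weighted penalty algorithm has $\Lambda\le4\Delta L\chi$, where $\Delta$ is the maximum degree (Theorems 3 and 4). On a ring, the order $mL$ used in [18] is thus necessary for every such algorithm.
4. If some agent is adjacent to all the others, the least number of auxiliary scalars needed to dispense with $L$ is exactly one (Corollary 1).

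The idea is that discontinuous feedback passes gradient information through duty cycles. Nonsmooth costs force the map from duty cycles to gradients to preserve segments. In dimension at least two such a map is projective, and this ties its range to its resolution. The use of degree for stabilizing feedback goes back to [3,6,13]. Exchanging the data of one agent at a time is an idea from the theory of message spaces [9].

The section "Preliminaries and problem description" gives the tools and the model. The section "Problem reformulation and penalty structure" proves the structure theorem, and the section "Size of the penalty parameter" derives the bounds. Examples and conclusions follow.

## Preliminaries and problem description

### Graph theory and nonsmooth analysis

Let $\mathcal G(\mathcal N,\mathcal E)$ be a graph on $\mathcal N=\{1,\dots,m\}$ with maximum degree $\Delta$. The neighbor set of agent $i$ is $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. For $S\subset\mathcal N$, let $\mathrm{bd}(S)$ be the set of endpoints of the edges between $S$ and $\mathcal N\setminus S$. Define

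$$\chi=\min\Big\{\frac1m\sum_{i=1}^m w_i:\ w_i\ge0,\ \sum_{i\in \mathrm{bd}(S)}w_i\ge\min\{|S|,m-|S|\}\ \text{ for all }S\subset\mathcal N\Big\}. \tag{1}$$

The norm $\|\cdot\|$ is Euclidean, and $B(y,r)$ is an open ball. For $\mathbf x=\mathrm{col}\{x_1,\dots,x_m\}\in\mathbb R^{mn}$, put $\|\mathbf x\|_\infty=\max_i\|x_i\|$ and $\bar x=\frac1m\sum_ix_i$. We write $\mathbf 1\otimes z$ for the consensus state at $z$.

A *Kakutani map* is an upper semicontinuous set-valued map with nonempty compact convex values. For finite convex $f$, the subdifferential $\partial f(x)$ is a Kakutani map of $(f,x)$ under locally uniform convergence of $f$ [12, Theorem 24.5].

### Several necessary lemmas

**Lemma 1** [4] *Let $D\subset\mathbb R^d$ be bounded and open, and let $A$ be a Kakutani map from $\bar D$ to $\mathbb R^d$ with $0\notin A(\partial D)$. There is an integer $\deg(A,D)$ equal to the Brouwer degree of every continuous map whose graph lies in a sufficiently small neighborhood of the graph of $A$. It is invariant under Kakutani homotopies without zeros on $\partial D$, and under removing from $D$ a closed set without zeros. If it is nonzero, then $A$ has a zero in $D$.*

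**Lemma 2** *Let $A$ be a Kakutani map on $\mathbb R^d$ such that every maximal solution of $\dot u\in A(u)$ exists on $[0,\infty)$ and tends to $0$. Let $\phi^k$ be smooth vector fields with $\mathrm{dist}(\phi^k(u^k),A(u))\to0$ whenever $u^k\to u$. Then there is $R>1$ such that $\deg(\phi^k,B(0,R))=(-1)^d$ for all large $k$.*

**Proof** We follow the nonrecurrence argument of [6]. For each $r\ge1$ there is $C_r$ with the following property for all large $k$. Every trajectory of $\phi^k$ starting in $\bar B(0,r)$ is in $B(0,1)$ at some time in $[1,C_r]$, and does not leave $B(0,C_r)$ before then.

Indeed, otherwise there are trajectories of fields $\phi^{k_j}$, $k_j\to\infty$, that violate this with $C_r=j$. By the convergence theorem for approximate solutions [1,5], a subsequence converges uniformly on bounded intervals to a solution of the inclusion. That solution lies in $B(0,1)$ at some time $t\ge1$ and is bounded on $[0,t]$, a contradiction.

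Put $R=C_1$. By iteration, trajectories starting in $\bar B(0,1)$ never leave $B(0,R)$. Hence the flow $\Psi_t$ of $\phi^k$ maps $\bar B(0,R)$ into $B(0,R)$ for all $t\ge C_R$. In particular, no point of the boundary sphere is stationary or periodic. On that sphere, $(\Psi_t(u)-u)/t$, $0<t\le C_R$, is therefore a nonvanishing homotopy from $\phi^k$ to a field that points inward. The degree of such a field is $(-1)^d$. $\square$

The next lemma is a form of the fundamental theorem of projective geometry; compare [10]. We prove the version that we need.

**Lemma 3** *Let $C$ be a convex subset of a real vector space, and let $u:C\to\mathbb R^n$ be continuous on the convex hull of each finite set. Suppose that $u([a,b])\subset[u(a),u(b)]$ for all $a,b\in C$ and that $u(C)$ is not contained in a line. Then $u=Z/p$, where $Z$ and $p$ are affine and $p>0$.*

**Proof** *Step 1: if $u(a)\ne u(b)$, then $u$ maps $(a,b)$ into $(u(a),u(b))$.* By symmetry it suffices to exclude $u(a')=u(a)$ for $a'\in(a,b)$. Choose $c_0$ with $u(c_0)$ off the line through $u(a)$ and $u(b)$. Let $c$ be the point of $[c_0,b]$ nearest to $b$ with $u(c)=u(c_0)$. For $c'\in(c,b)$, the segments $[a,c']$ and $[a',c]$ meet at a point $d$, and

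$$u(d)\in[u(a),u(c')]\cap[u(a),u(c)]=\{u(a)\}.$$

As $c'\to c$ we have $d\to c$. Hence $u(c)=u(a)$, a contradiction.

*Step 2: triangles.* Let $a_1,a_2,a_3$ have noncollinear images. A point with positive barycentric coordinates $\lambda$ is mapped to a point with positive barycentric coordinates $\lambda'$. Considering the segments from each vertex to the opposite side gives $\lambda'_j/\lambda'_k=\psi_{jk}(\lambda_j/\lambda_k)$, with continuous positive functions $\psi_{jk}$. Thus $\psi_{12}(s)\psi_{23}(t)=\psi_{13}(st)$.

By Pexider's equation, $\lambda'$ is proportional to $(c_k\lambda_k^\beta)_k$ with $c_k>0$. Continuity at the vertices gives $\beta>0$. The collinear points $(1:1:0)$, $(0:1:1)$, $(1:2:1)$ have collinear images only if $\beta=1$. Therefore

$$u\Big(\sum_k\lambda_ka_k\Big)=\frac{\sum_k\lambda_kc_k\,u(a_k)}{\sum_k\lambda_kc_k}. \tag{2}$$

*Step 3: the weights are consistent.* If $u(a)\ne u(b)$, formula (2) on $[a,b]$ determines the ratio $r(a,b)$ of the weight of $b$ to that of $a$. For noncollinear images we have $r(a,b)r(b,c)=r(a,c)$. For distinct collinear images the same identity follows by using a fourth point whose image is off their line. If $u(a)=u(b)$, put $r(a,b)=r(a,d)r(d,b)$ for any $d$ with $u(d)\neq u(a)$. By the identity, this does not depend on $d$.

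The identity now holds for all triples, so $r(a,b)=p(b)/p(a)$ with $p>0$. For $a_t=(1-t)a+tb$ we get

$$u(a_t)=\frac{(1-t)p(a)u(a)+tp(b)u(b)}{(1-t)p(a)+tp(b)}. \tag{3}$$

If $u(a)\ne u(b)$, apply (2) to a triangle $a,b,d$ and restrict it to $[d,a_t]$. This gives $p(a_t)=(1-t)p(a)+tp(b)$. If $u(a)=u(b)$, replace $b$ by a point of $(b,d)$, where $u(d)\ne u(a)$, and let that point tend to $b$. The limit is legitimate because $r(d,x)$ is a continuous function of $u(x)$ and $u((x+d)/2)$ when $u(x)\ne u(d)$. Hence $p$ is affine, and $Z=pu$ is affine by (3). $\square$

### Distributed optimization problem

The agents are to solve

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^mf_i(x), \tag{4}$$

where $f_i$ is known only to agent $i$.

**Assumption 1** The graph is undirected and connected, $m\ge2$, and $n\ge2$.

**Assumption 2** For some $L\in(0,\infty]$, each $f_i$ belongs to

$$\mathcal F_L=\{\tfrac12\|x\|^2+h(x):\ h\text{ is convex and Lipschitz with a constant less than }L\}.$$

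Problem (4) then has a unique solution $x^*(\mathbf f)$, where $\mathbf f=(f_1,\dots,f_m)$. We give $\mathcal F_L$ the metric $d(f,f')=\sup_x|f(x)-f'(x)|/(1+\|x\|)$. Put

$$q_y(x)=\tfrac12\|x\|^2+\langle y,x\rangle,\qquad \mathbf q_{\mathbf g}=(q_{g_1},\dots,q_{g_m}),$$

so that $x^*(\mathbf q_{\mathbf g})=-\bar g$.

**Definition 1** A *one-layer algorithm* on $\mathcal F_L$ consists of feedback laws $F_i$ and a differential inclusion

$$\dot{\mathbf x}(t)\in K(\mathbf f,\mathbf x(t)) \tag{5}$$

with the following properties.

1. $F_i(f_i,\mathbf x)\in\mathbb R^n$ is measurable in $\mathbf x$ and depends only on $f_i$ and $(x_j)_{j\in\bar{\mathcal N}_i}$.
2. $K$ is a Kakutani map on $\mathcal F_L^m\times\mathbb R^{mn}$.
3. For each $\mathbf f$, $\mathrm{col}\{F_i(f_i,\mathbf x)\}\in K(\mathbf f,\mathbf x)$ for almost every $\mathbf x$.

The algorithm is *exact* if, for every $\mathbf f\in\mathcal F_L^m$, every maximal solution of (5) exists on $[0,\infty)$ and converges to $\mathbf 1\otimes x^*(\mathbf f)$.

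**Remark 1** Any measurable laws that are locally bounded in $(f_i,\mathbf x)$ admit such a $K$, obtained by convexifying their values at nearby states and costs. They may use subgradients, function values, proximal maps, the agent's own Lipschitz constant and the whole graph. Lyapunov stability is not required. Time-varying gains, auxiliary states and the exchange of gradients are excluded.

An example is the algorithm of [18] without constraints, read as the subgradient flow

$$\dot{\mathbf x}\in-\partial\Big(\sum_if_i(x_i)+2\lambda\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|\Big). \tag{6}$$

A general law displays no parameter $\lambda$, so we need an intrinsic substitute.

**Definition 2** For an exact one-layer algorithm, let

$$M=\max_{\mathbf v\in K(\mathbf q_{\mathbf 0},\mathbf 0)}\|\mathbf v\|_\infty,\qquad 
\Gamma=\limsup_{\mathbf g\to\mathbf 0,\ \bar g\ne0}\ \frac{\|\bar g\|}{\min\{\|\mathbf v\|_\infty:\mathbf v\in K(\mathbf q_{\mathbf g},\mathbf 0)\}}.$$

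The *effective penalty parameter* is $\Lambda=M\Gamma$, with $\Lambda=\infty$ if $\Gamma=\infty$.

Thus $M$ is the peak chattering speed at the optimum when all costs are identical. In $\Gamma$, the numerator is the distance from $0$ to the optimum. The denominator is the smallest constant input error that turns the consensus state $\mathbf 0$ into an equilibrium. So $\Gamma$ measures the steady-state error per unit of input error.

The product $\Lambda$ is unchanged by rescaling time. It involves only nearly identical quadratic costs, for which almost no penalty is needed. For (6), $M=2\lambda\Delta$ and $\Gamma=1$.

## Problem reformulation and penalty structure

Throughout this section, Assumptions 1–2 hold and an exact one-layer algorithm on $\mathcal F_L$ is fixed.

### Problem reformulation

We describe the ways in which the network can chatter about the consensus state $\mathbf 0$.

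**Definition 3** A *pattern* is a sequence $\mu=(\mu^k)_{k\ge1}$ of absolutely continuous probability measures on $\mathbb R^{mn}$ whose supports shrink to $\{\mathbf 0\}$. Under termwise mixing, the patterns form a convex set $\mathcal P$.

Fix a free ultrafilter $\mathcal U$ on the positive integers. For $f\in\mathcal F_L$, $\mu\in\mathcal P$ and $w\in\mathbb R^n$, define

$$s_i(f,\mu;w)=\lim_{\delta\downarrow0}\ \lim_{k\to\mathcal U}\int\sup_{d(f',f)<\delta}\langle w,F_i(f',\mathbf x)\rangle\,\mu^k(d\mathbf x). \tag{7}$$

The supremum is the essential supremum of the family of functions. It equals the supremum of a countable subfamily. Since $K$ is locally bounded, the integrand is uniformly bounded for small $\delta$ and large $k$. Hence $s_i$ is finite and sublinear in $w$. It is therefore the support function of a nonempty compact convex set $V_i(f,\mu)$, the set of *averaged velocities* of agent $i$.

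**Lemma 4** *The averaged velocities have the following properties.*

1. $V_i(f,(1-t)\mu+t\nu)=(1-t)V_i(f,\mu)+tV_i(f,\nu)$ *for* $t\in[0,1]$.
2. $V_i(\cdot,\mu)$ *is a Kakutani map, and it depends only on the marginals of the $\mu^k$ on $(x_j)_{j\in\bar{\mathcal N}_i}$.*
3. $\prod_iV_i(f_i,\mu)\subset K(\mathbf f,\mathbf 0)$. *In particular, $V_i(f,\mu)$ is bounded uniformly in $\mu$ for $f$ in a compact set.*
4. *If $0\in V_i(f_i,\mu)$ for all $i$, then* $0\in\sum_i\partial f_i(0)$.

**Proof** Expression (7) is affine in $\mu$, which gives item 1. It is upper semicontinuous in $f$, because each $\delta$-ball contains the $\delta/2$-balls about nearby points. Its integrand depends only on the states in $\bar{\mathcal N}_i$. This gives item 2.

For item 3, the suprema for different agents are taken independently. Hence $\sum_is_i(f_i,\mu;w_i)$ is bounded by the support function, at $\mathrm{col}\{w_i\}$, of the values of $K$ in any neighborhood of $(\mathbf f,\mathbf 0)$. Upper semicontinuity of $K$ gives the inclusion.

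Under the hypothesis of item 4, $\mathbf x(t)\equiv\mathbf 0$ solves (5). Exactness gives $x^*(\mathbf f)=0$. $\square$

We say that $\mu$ *balances* $\mathbf g$, where $\|\mathbf g\|_\infty<L$, if $0\in V_i(q_{g_i},\mu)$ for all $i$. By Lemma 4(4), $\mathbf g$ then lies in

$$H=\Big\{\mathbf g:\ \sum_ig_i=0,\ \|\mathbf g\|_\infty<L\Big\}.$$

Replacing the cost of agent $i$ alone and applying Lemma 4(4) again shows that

$$0\in V_i(f,\mu)\ \Longrightarrow\ g_i\in\partial f(0)\qquad(f\in\mathcal F_L). \tag{8}$$

In particular, $g_i$ is the only zero of $y\mapsto V_i(q_y,\mu)$ on $B(0,L)$. So a pattern balances at most one profile, which we denote by $\mathbf g(\mu)$.

The degree of $y\mapsto V_i(q_y,\mu)$ on a small ball about $g_i(\mu)$ is called the *index* of agent $i$. A pattern is *essential* if it balances a profile and all $m$ indices are nonzero. Let $\mathcal R$ be the set of essential patterns.

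### Essential patterns

The next lemma is where the absence of auxiliary states is used. The states and the gradient profiles have the same dimension, so a nonzero degree in the former can be transferred to the latter.

**Lemma 5** *Every $\mathbf g^0\in H$ is balanced by an essential pattern.*

**Proof** *Step 1: smoothing.* Choose $0<\rho<\min\{1,L-\|\mathbf g^0\|_\infty\}$, and put $D_i=B(g_i^0,\rho)$ and $D=\prod_iD_i$. Let $\kappa_k$ be a smooth probability density on $\mathbb R^{mn}$ supported in $B(\mathbf 0,1/k)$. Let $\{\beta_b\}$ be a smooth locally finite partition of unity on $\mathbb R^n$, with $\beta_b$ supported in $B(y_b,1/k)$. For large $k$ and $y\in\bar D_i$, set

$$\phi_i^k(\mathbf x,y)=\sum_b\beta_b(y)\int F_i(q_{y_b},\mathbf x')\,\kappa_k(\mathbf x'-\mathbf x)\,d\mathbf x',\qquad \phi^k(\mathbf x,\mathbf g)=\mathrm{col}\{\phi^k_i(\mathbf x,g_i)\}.$$

The vector $\phi^k(\mathbf x,\mathbf g)$ is an average of values of $K$ at points near $(\mathbf q_{\mathbf g},\mathbf x)$. Hence

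$$\mathrm{dist}\big(\phi^k(\mathbf x^k,\mathbf g^k),K(\mathbf q_{\mathbf g},\mathbf x)\big)\to0\quad\text{whenever }(\mathbf x^k,\mathbf g^k)\to(\mathbf x,\mathbf g). \tag{10}$$

Since $x^*(\mathbf q_{\mathbf g^0})=0$, Lemma 2 gives a ball $B$ about $\mathbf 0$ with $\deg(\phi^k(\cdot,\mathbf g^0),B)\ne0$ for all large $k$.

*Step 2: the state almost determines the profile.* Let $E_k$ be the zero set of $\phi^k$ in $\bar B\times\bar D$. By exactness, the only zero of $K(\mathbf q_{\mathbf g},\cdot)$ is $-\mathbf 1\otimes\bar g$. So (10) and compactness give

$$\eta_k:=\max_{(\mathbf x,\mathbf g)\in E_k}\|\mathbf x+\mathbf 1\otimes\bar g\|_\infty\to0.$$

Suppose that $(\mathbf x,\mathbf g)$ and $(\mathbf x,\mathbf g')$ both lie in $E_k$. Replacing $g_i$ by $g_i'$ in the first pair gives another point of $E_k$, and changes $\bar g$ by $(g_i'-g_i)/m$. Hence $\|\mathbf g-\mathbf g'\|_\infty\le2m\eta_k$.

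Put $\varepsilon_k=2m\eta_k+1/k$. For each $\mathbf x$ in the projection of $E_k$, choose a profile in its fiber. By compactness, this profile is at distance less than $\varepsilon_k$ from all profiles in nearby fibers. A partition of unity now yields a smooth map $G_k:\mathbb R^{mn}\to\mathbb R^{mn}$ with

$$\|G_k(\mathbf x)-\mathbf g\|_\infty<\varepsilon_k\quad\text{on }E_k.$$

By Sard's theorem, after adding a small constant to $G_k$ we may assume that $\mathbf g^0$ is a regular value.

*Step 3: transfer of degree.* On $B\times D$, consider

$$\Theta_s(\mathbf x,\mathbf g)=\big(\phi^k(\mathbf x,\mathbf g),\ (1-s)\mathbf g+sG_k(\mathbf x)-\mathbf g^0\big),\qquad s\in[0,1].$$

Every zero satisfies $\|\mathbf g-\mathbf g^0\|_\infty<\varepsilon_k$ and $\|\mathbf x\|_\infty<\varepsilon_k+\eta_k$. For large $k$ there is thus no zero on the boundary, and

$$\deg(\Theta_1,B\times D)=\deg(\Theta_0,B\times D)=\deg(\phi^k(\cdot,\mathbf g^0),B)\ne0.$$

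The zeros of $\Theta_1$ lie over finitely many points of $G_k^{-1}(\mathbf g^0)$. By additivity, one of these points, say $\mathbf x^k$, has a small ball $U$ about it that contains no other point of $G_k^{-1}(\mathbf g^0)$ and satisfies $\deg(\Theta_1,U\times D)\ne0$. The homotopy

$$\big(\phi^k(\mathbf x^k+\tau(\mathbf x-\mathbf x^k),\mathbf g),\ G_k(\mathbf x)-\mathbf g^0\big),\qquad\tau\in[0,1],$$

has the same zeros for all $\tau$. At $\tau=0$ it is a product map. Therefore

$$\prod_{i=1}^m\deg\big(\phi_i^k(\mathbf x^k,\cdot),D_i\big)\ne0. \tag{11}$$

*Step 4: passage to the limit.* Since $\mathbf x^k\to\mathbf 0$, the measures $\mu^k=\kappa_k(\mathbf x-\mathbf x^k)\,d\mathbf x$ define a pattern $\mu$, with the first few terms chosen arbitrarily. By (7), if $y^k\in\bar D_i$ tends to $y$ along $\mathcal U$, then

$$\lim_{k\to\mathcal U}\phi_i^k(\mathbf x^k,y^k)\in V_i(q_y,\mu). \tag{12}$$

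The zeros of $\phi^k_i(\mathbf x^k,\cdot)$ tend to $g_i^0$, so $\mu$ balances $\mathbf g^0$. By (8), $V_i(q_y,\mu)$ has no zero on $\partial D_i$.

By (12) and compactness, the graph of $\phi_i^k(\mathbf x^k,\cdot)$ lies in any prescribed neighborhood of the graph of $y\mapsto V_i(q_y,\mu)$ for a set of $k$ belonging to $\mathcal U$. Lemma 1 and (11) show that every index is nonzero. $\square$

**Lemma 6** *Let $\mu\in\mathcal R$ and $\mathbf g=\mathbf g(\mu)$.*

1. *For each $\rho>0$ there is $t_0>0$ such that, for all $\nu\in\mathcal P$ and $t\in[0,t_0]$, the pattern $(1-t)\mu+t\nu$ is essential and its profile is within $\rho$ of $\mathbf g$ in $\|\cdot\|_\infty$.*
2. *If $f\in\mathcal F_L$ and $g_i\in\partial f(0)$, then $0\in V_i(f,\mu)$.*

**Proof** (1) We may take $\rho<L-\|\mathbf g\|_\infty$. On the sphere $\|y-g_i\|=\rho$, the sets $V_i(q_y,\mu)$ stay a positive distance from $0$, and the sets $V_i(q_y,\nu)$ are uniformly bounded. By Lemma 4(1), mixing with a small weight $t$ is a homotopy without zeros on that sphere. So each agent has the same nonzero degree, and hence a zero, in $B(g_i,\rho)$. The mixture therefore balances a profile. By (8), these degrees are its indices.

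(2) Write $f=\frac12\|x\|^2+h$ and $\ell(x)=h(0)+\langle g_i,x\rangle$, so that $\ell\le h$. For $c>0$, $\tau\in[0,1]$ and $y$ near $g_i$, define

$$f_{y,\tau}(x)=q_y(x)+\tau\big(\max\{\ell(x),h(x)-c\}-\langle g_i,x\rangle\big). \tag{13}$$

This cost lies in $\mathcal F_L$ and depends continuously on $(y,\tau)$. It is differentiable at $0$ with gradient $y$. By (8), $0\in V_i(f_{y,\tau},\mu)$ is possible only for $y=g_i$.

At $\tau=0$, the degree in $y$ is the index of agent $i$. It is therefore nonzero at $\tau=1$, and $0\in V_i(f_{g_i,1},\mu)$. Since $d(f_{g_i,1},f)\le c$, letting $c\downarrow0$ and using Lemma 4(2) proves the claim. $\square$

Nonsmooth costs now force the set of essential patterns to be convex.

**Lemma 7** *The set $\mathcal R$ is convex, and $\mathbf g(\cdot)$ is continuous on the convex hull of each finite subset of $\mathcal R$. For $\mu,\mu'\in\mathcal R$ and each $i$,*

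$$g_i([\mu,\mu'])\subset[g_i(\mu),g_i(\mu')].$$

**Proof** Put $\mu_t=(1-t)\mu+t\mu'$, $a_i=g_i(\mu)$ and $b_i=g_i(\mu')$. Consider the costs

$$\hat f_i(x)=\tfrac12\|x\|^2+\max\{\langle a_i,x\rangle,\langle b_i,x\rangle\},\qquad\partial\hat f_i(0)=[a_i,b_i].$$

By Lemma 6(2), both $V_i(\hat f_i,\mu)$ and $V_i(\hat f_i,\mu')$ contain $0$. Hence so does $V_i(\hat f_i,\mu_t)$. Whenever $\mu_t$ balances a profile, (8) therefore gives

$$g_i(\mu_t)\in[a_i,b_i]. \tag{14}$$

The set $J=\{t\in[0,1]:\mu_t\in\mathcal R\}$ is nonempty, and it is open by Lemma 6(1). Let $t_k\in J$ tend to $t$. By (14), a subsequence of $\mathbf g(\mu_{t_k})$ converges to some $\hat{\mathbf g}\in H$. By Lemma 4, $\mu_t$ balances $\hat{\mathbf g}$.

By (8), $V_i(q_y,\mu_t)$ has no zero on a small sphere about $\hat g_i$. The degree on the enclosed ball is thus the same for all parameters near $t$. For large $k$ in the subsequence, it is the nonzero index at $\mu_{t_k}$. Hence $t\in J$, and $J=[0,1]$.

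Finally, a point of a simplex near a given point is a mixture of that point with a small amount of another point of the simplex. Continuity follows from Lemma 6(1). $\square$

### Structure theorem

**Theorem 1** *Let Assumptions 1–2 hold, and consider an exact one-layer algorithm on $\mathcal F_L$. There are affine maps $p:\mathcal P\to\mathbb R$ and $Z_i:\mathcal P\to\mathbb R^n$, independent of the costs, with $p>0$ on the convex set $\mathcal R$, such that:*

1. *$\sum_iZ_i=0$, and $Z_i(\mu)$ depends only on the marginals of $\mu$ on $\bar{\mathcal N}_i$;*
2. *$\mathbf g(\mu)=\mathrm{col}\{Z_i(\mu)\}/p(\mu)$ on $\mathcal R$, and $\mathbf g(\mathcal R)=H$;*
3. *for every $\mu\in\mathcal R$, every $i$ and every $f\in\mathcal F_L$,*

$$0\in V_i(f,\mu)\iff 0\in Z_i(\mu)-p(\mu)\,\partial f(0). \tag{15}$$

**Proof** By Lemma 5, $\mathbf g(\mathcal R)=H$. So the range of each $g_i$ is $B(0,L)$, which is not contained in a line because $n\ge2$. Lemmas 7 and 3 give $g_i=Z_i/p_i$ on $\mathcal R$, with affine $Z_i$ and affine $p_i>0$. Fix $\nu_0\in\mathcal R$ with $\mathbf g(\nu_0)=\mathbf 0$, and normalize so that $p_i(\nu_0)=1$.

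We show that the denominators agree. Let $\nu_1\in\mathcal R$ be arbitrary, and fix $y$ with $0<\|y\|<L$. For $j=2,\dots,m$, choose $\nu_j\in\mathcal R$ whose profile is $y$ at agent $1$, $-y$ at agent $j$ and zero elsewhere. On $\mathbb R^{m+1}$, define the linear maps

$$\hat p_i(\lambda)=\sum_{k=0}^m\lambda_kp_i(\nu_k),\qquad\hat Z_i(\lambda)=\sum_{k=0}^m\lambda_kZ_i(\nu_k).$$

The identity $\sum_i\hat Z_i/\hat p_i=0$ holds on the positive orthant, and hence as an identity of rational functions. Let $I=\{i:\hat p_i=\hat p_1\}$. By the normalization, no $\hat p_i$ with $i\notin I$ is proportional to $\hat p_1$.

Multiply the identity by $\hat p_1$ and evaluate it at generic points of the hyperplane $\hat p_1=0$. This shows that $\sum_{i\in I}\hat Z_i$ vanishes on that hyperplane, so it is a constant vector times $\hat p_1$. The constant is zero, because $\mathbf g(\nu_0)=\mathbf 0$. Thus $\sum_{i\in I}g_i(\nu_j)=0$, which forces $j\in I$ for every $j$. In particular, $p_i(\nu_1)=p_1(\nu_1)$ for all $i$. We write $p$ for this common denominator.

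By Lemma 6(1), $\mathcal R$ contains $(1-t_0)\nu_0+t_0\mathcal P$ for some $t_0>0$. So $p$ and $Z_i$ extend uniquely to affine maps on $\mathcal P$, and $\sum_iZ_i=0$ there. Moreover,

$$g_i((1-t)\nu_0+t\nu)=tZ_i(\nu)+O(t^2)\qquad(t\downarrow0). \tag{16}$$

The left side is the unique zero of $y\mapsto V_i(q_y,(1-t)\nu_0+t\nu)$. By Lemma 4(2), it depends on $\nu$ only through the marginals on $\bar{\mathcal N}_i$. This proves item 1. Item 3 follows from (8) and Lemma 6(2). $\square$

**Remark 2** For the penalty flow (6), condition (15) holds with $p=1$ and with $Z_i$ the averaged coupling force on agent $i$. Theorem 1 recovers this form for an arbitrary exact law. The averaged forces are local and sum to zero, and all agents weight their subgradients by one common scalar. The theorem concerns rest at consensus and places no restriction on the transient motion.

## Size of the penalty parameter

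### Lower bounds

We will use the following consequence of Theorem 1. Let $\mathbf g\in H$ be nonzero, and let $\mu^\pm\in\mathcal R$ have profiles $\pm\mathbf g$. Some point $\mu^0$ of $[\mu^-,\mu^+]$ has profile $\mathbf 0$. Since $p$ is affine,

$$p(\nu)\ge p(\mu^0)\quad\text{for at least one }\nu\in\{\mu^+,\mu^-\}. \tag{17}$$

**Theorem 2** *Under Assumption 1, there is no exact one-layer algorithm on $\mathcal F_\infty$.*

**Proof** Suppose that there is one. Fix a unit vector $e$ and $R>1$. Apply (17) to $\mathbf g=\mathrm{col}\{Re,-Re,0,\dots,0\}$. By Theorem 1,

$$g_1((1-t)\mu^0+t\nu)=\pm Re\,\frac{tp(\nu)}{(1-t)p(\mu^0)+tp(\nu)}.$$

The norm of the right side is at least $Rt$. So for some $t\le1/R$ this vector equals some $y\in\{e,-e\}$, and then

$$0\in(1-t)V_1(q_y,\mu^0)+tV_1(q_y,\nu).$$

By Lemma 4(3), the sets $V_1(q_{\pm e},\cdot)$ are bounded by a constant $C$ independent of $R$. Hence $V_1(q_y,\mu^0)$ contains a vector of norm at most $C/(R-1)$. Also, $0\in V_i(q_0,\mu^0)$ for $i\ge2$. For $\mathbf f=(q_y,q_0,\dots,q_0)$, Lemma 4(3) gives

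$$\mathrm{dist}(\mathbf 0,K(\mathbf f,\mathbf 0))\le\frac{C}{R-1}.$$

One of the two values of $y$ occurs for arbitrarily large $R$. For that value, $\mathbf 0\in K(\mathbf f,\mathbf 0)$, so $\mathbf x(t)\equiv\mathbf 0$ is a solution. But $x^*(\mathbf f)=-y/m\ne0$, which contradicts exactness. $\square$

**Theorem 3** *Let Assumptions 1–2 hold with $L<\infty$. Every exact one-layer algorithm on $\mathcal F_L$ satisfies*

$$\Lambda\ge\tfrac12L\chi.$$

**Proof** We may assume that $\Gamma<\infty$. Fix $L'\in(0,L)$ and a unit vector $e$. For each nonempty proper $S\subset\mathcal N$, put $k_S=\min\{|S|,m-|S|\}$. Let $\mathbf g^S$ equal $L'e$ at $k_S$ agents in $S$, $-L'e$ at $k_S$ agents outside $S$, and zero elsewhere.

Apply (17) to $\mathbf g^S$, obtaining patterns $\mu_S^0$ and $\nu_S$. Among the finitely many $\mu_S^0$, let $\mu_0$ have the least value of $p$. Rescale $p$ and all $Z_i$ so that $p(\mu_0)=1$. With $\zeta_i=\langle e,Z_i\rangle$, we then have

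$$\zeta_i(\mu_0)=0,\qquad\Big|\sum_{i\in S}\zeta_i(\nu_S)\Big|=p(\nu_S)L'k_S\ge L'k_S. \tag{18}$$

Let $w_i=\sup_{\mathcal P}\zeta_i-\inf_{\mathcal P}\zeta_i$.

*Step 1: $\frac1m\sum_iw_i\le2\Lambda$.* Choose arbitrary patterns $\nu_1,\dots,\nu_m$, one for each agent. As in (16),

$$y_i(t):=g_i((1-t)\mu_0+t\nu_i)=tZ_i(\nu_i)+O(t^2).$$

By definition,

$$0\in(1-t)V_i(q_{y_i(t)},\mu_0)+tV_i(q_{y_i(t)},\nu_i).$$

By Lemma 4(3) and upper semicontinuity of $K$, the elements of $V_i(q_{y_i(t)},\nu_i)$ have norm at most $M+o(1)$. So $V_i(q_{y_i(t)},\mu_0)$ contains a vector of norm at most $(M+o(1))t$.

These $m$ vectors all belong to the same pattern $\mu_0$. By Lemma 4(3), they form an element of $K(\mathbf q_{\mathbf y(t)},\mathbf 0)$. The definition of $\Gamma$ now gives

$$\Big\|\frac1m\sum_iZ_i(\nu_i)\Big\|\le M\Gamma.$$

Since the $\nu_i$ are arbitrary, both $\frac1m\sum_i\sup\zeta_i$ and $-\frac1m\sum_i\inf\zeta_i$ are at most $\Lambda$.

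*Step 2: $\sum_{i\in\mathrm{bd}(S)}w_i\ge L'k_S$.* Let $\pi$ be the pattern whose $k$th term is the product of the marginal of $\nu_S^k$ on $S$ and the marginal of $\mu_0^k$ on $\mathcal N\setminus S$. If $i\notin\mathrm{bd}(S)$, then $\bar{\mathcal N}_i$ lies on one side of the cut. By Theorem 1(1), $\zeta_i(\pi)$ then equals $\zeta_i(\nu_S)$ for $i\in S$ and $\zeta_i(\mu_0)=0$ for $i\notin S$. Therefore

$$0=\sum_i\zeta_i(\pi)=\sum_{i\in S}\zeta_i(\nu_S)+\sum_{i\in\mathrm{bd}(S)\cap S}\big(\zeta_i(\pi)-\zeta_i(\nu_S)\big)+\sum_{i\in\mathrm{bd}(S)\setminus S}\big(\zeta_i(\pi)-\zeta_i(\mu_0)\big).$$

The claim follows from (18).

Thus $(w_i/L')_i$ is feasible in (1), and $L'\chi\le2\Lambda$. Letting $L'\uparrow L$ completes the proof. $\square$

**Remark 3** Theorems 2 and 3 need only very simple costs. Call

$$\tfrac12\|x\|^2+\max\{\langle a,x\rangle,\langle b,x\rangle-c\},\qquad c\ge0,$$

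a *hinge cost*. Lemma 7 applies Lemma 6(2) only to hinge costs, and the homotopy (13) then consists of hinge costs. Exactness is invoked only when all agents but at most one have a cost $q_y$. So both theorems hold for algorithms that are defined only on the hinge costs in $\mathcal F_L$ and are exact only on these problems.

For the usual laws, this removes the requirement of semicontinuity in the costs. Let

$$F_i=\Psi_i(\mathbf x,\nabla f_i(x_i),\omega(\mathbf x)),$$

where $\Psi_i$ is continuous and $\omega$ is a locally bounded measurable function of the relative states, such as their signs or directions. Form $K$ by convexifying over all limits of gradients at each $x_i$ and all essential limit values of $\omega$ at $\mathbf x$. This is a Kakutani map on hinge costs. If at most one cost has a kink, it is the ordinary Filippov regularization [5], because $x_i$ and the relative states can be varied independently.

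**Remark 4** In [18], the costs are Lipschitz and the constraint sets are bounded. To meet these assumptions, add the common constraint $\|x\|\le1$ and continue $\frac12\|x\|^2$ as $\|x\|-\frac12$ outside the unit ball. The proofs of Theorems 1–3 are unchanged. They use only that $x^*(\mathbf q_{\mathbf g})=-\bar g$ for $\|\bar g\|\le1$, and that $0$ is optimal exactly when $0\in\sum_i\partial f_i(0)$. Hence the negative answer also applies to the constrained problem of [18].

### Convergence analysis of matching algorithms

Let $w$ attain the minimum in (1). Define

$$c_{ij}=w_i+w_j,\qquad W_i=\sum_{j\in\mathcal N_i}c_{ij},\qquad T(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}c_{ij}\|x_i-x_j\|.$$

Taking $S=\{i\}$ in (1) shows that $W_i\ge1$. Consider the weighted penalty algorithm

$$\mathrm{col}\{W_i\dot x_i\}\in-\partial\Phi(\mathbf x),\qquad\Phi(\mathbf x)=\sum_if_i(x_i)+2L\,T(\mathbf x). \tag{19}$$

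**Theorem 4** *Let Assumptions 1–2 hold with $L<\infty$. Then (19) is an exact one-layer algorithm on $\mathcal F_L$ with $\Lambda\le4\Delta L\chi$. Consequently, the infimum $\Lambda^*$ of $\Lambda$ over all exact one-layer algorithms on $\mathcal F_L$ satisfies*

$$\tfrac12L\chi\le\Lambda^*\le4\Delta L\chi.$$

**Proof** The inclusion (19) satisfies Definition 1, with $F_i=-W_i^{-1}\nabla_{x_i}\Phi$ almost everywhere.

The edges leaving a set $S$ have total weight at least $\sum_{i\in\mathrm{bd}(S)}w_i\ge|S|(m-|S|)/m$. Integrating over level sets gives

$$\frac1m\sum_{i<j}|\xi_i-\xi_j|\le\sum_{\{i,j\}\in\mathcal E}c_{ij}|\xi_i-\xi_j|$$

for real numbers $\xi_i$. Apply this to $\xi_i=\langle\theta,x_i\rangle$ and average over unit vectors $\theta$. We obtain

$$\sum_i\|x_i-\bar x\|\le\frac2m\sum_{i<j}\|x_i-x_j\|\le2T(\mathbf x).$$

By convexity of $\frac12\|x\|^2$ and the Lipschitz bound,

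$$\Phi(\mathbf x)\ge\sum_if_i(\bar x)-L\sum_i\|x_i-\bar x\|+2L\,T(\mathbf x)\ge\sum_if_i(x^*).$$

So $\mathbf 1\otimes x^*$ minimizes the strongly convex function $\Phi$. Along every solution of (19),

$$\frac{d}{dt}\,\frac12\sum_iW_i\|x_i-x^*\|^2\le-\sum_i\|x_i-x^*\|^2.$$

This proves exactness, with exponential convergence.

At $(\mathbf q_{\mathbf 0},\mathbf 0)$, the force on agent $i$ has norm at most $2LW_i$. Hence $M\le2L$. Every $\mathbf v\in K(\mathbf q_{\mathbf g},\mathbf 0)$ satisfies $\sum_iW_iv_i=-m\bar g$. Hence $\Gamma\le\frac1m\sum_iW_i\le2\Delta\chi$. The lower bound on $\Lambda^*$ is Theorem 3. $\square$

To see how much memory removes the parameter, we use the adaptive-gain idea of [8,20]. Take a rooted spanning tree. Each agent $j$ that has children stores one scalar $\eta_j$, which its neighbors can read. Put $T_j(\mathbf x)=\sum_{i\text{ child of }j}\|x_i-x_j\|$, and consider

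$$\dot{\mathbf x}\in-\prod_i\partial f_i(x_i)-\sum_j\eta_j\,\partial T_j(\mathbf x),\qquad\dot\eta_j=T_j(\mathbf x). \tag{20}$$

**Proposition 1** *For every $\mathbf f\in\mathcal F_\infty^m$, every solution of (20) is bounded and satisfies $\mathbf x(t)\to\mathbf 1\otimes x^*$.*

**Proof** Choose $g_i\in\partial f_i(x^*)$ with $\sum_ig_i=0$. Put $\lambda=\sum_i\|g_i\|$ and $\mathbf z=\mathbf x-\mathbf 1\otimes x^*$. Then $|\langle\mathbf z,\mathbf g\rangle|\le\lambda\sum_jT_j(\mathbf x)$. Also, $\langle\mathbf z,\xi\rangle=T_j(\mathbf x)$ for every $\xi\in\partial T_j(\mathbf x)$. By strong convexity,

$$\frac d{dt}\,\frac12\Big(\|\mathbf z\|^2+\sum_j(\eta_j-\lambda)^2\Big)\le-\|\mathbf z\|^2-\langle\mathbf z,\mathbf g\rangle-\lambda\sum_jT_j(\mathbf x)\le-\|\mathbf z\|^2.$$

So solutions are bounded and Lipschitz in time, and $\|\mathbf z\|^2$ is integrable. Hence $\mathbf z\to\mathbf 0$. $\square$

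If some agent is adjacent to all the others, the tree can be a star. Together with Theorem 2, this gives the following conclusion.

**Corollary 1** *Let Assumption 1 hold, and suppose that some agent is adjacent to all the others. Extend Definition 1 by allowing auxiliary scalar states that neighbors can read, and require convergence of the estimates only. Then the least total number of state variables of an algorithm that is exact on $\mathcal F_\infty$ is $mn+1$.*

**Remark 5** Table 1 compares the known obstructions. The results of [11,14,15] hold for smooth costs but exclude discontinuous laws. The results of [2,19] allow discontinuity but concern a fixed penalty function.

**Table 1** Lower bounds for algorithms with one state vector per agent

| References | Algorithms covered | Conclusion |
|---|---|---|
| [14] | A class of continuous controls | Exact only if the local costs share a minimizer |
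| [11] | Continuous updates, discrete time | Not exact |
| [15] | Linear updates, discrete time | Not exact |
| [2,19] | Total variation penalty | Threshold for that penalty |
| Herein | All laws in Definition 1; nonsmooth costs, $n\ge2$ | $\Lambda\ge L\chi/2$; not exact if $L=\infty$ |

## Examples

The two examples are worked analytically.

**Example 1** This example shows that Theorem 2 needs both nonsmooth costs and $n\ge2$. Let $m=2$ and $\sigma(y)=y/\sqrt{1+\|y\|^2}$. Consider

$$\dot x_1\in-u-\mathrm{conv}\,\sigma(\partial f_1(x_1)),\qquad\dot x_2\in u-\mathrm{conv}\,\sigma(\partial f_2(x_2)),\qquad u\in2\,\partial\|\cdot\|(x_1-x_2). \tag{21}$$

While it is positive, $\|x_1-x_2\|$ decreases at rate at least $2$. So the agents meet in finite time and stay together.

For differentiable costs in $\mathcal F_\infty$, their common position then obeys

$$\dot z=-\tfrac12\big(\sigma(g_1)-\sigma(-g_2)\big),\qquad g_i=\nabla f_i(z).$$

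Since $\sigma$ is strictly monotone, $\langle g_1+g_2,\dot z\rangle<0$ unless $g_1+g_2=0$. Hence $z\to x^*$, and no bound on the costs is needed. For $n=1$, the same conclusion holds for nonsmooth costs, because $\sigma$ maps intervals to intervals.

For $n=2$, write $x=(\xi_1,\xi_2)$ and take

$$f_1=\tfrac12\|x\|^2+\xi_1+|\xi_2|,\qquad f_2=\tfrac12\|x\|^2-\xi_1/\sqrt2.$$

The midpoint of $\sigma(1,1)$ and $\sigma(1,-1)$ is $(1/\sqrt3,0)=\sigma(1/\sqrt2,0)$. So the origin is an equilibrium of (21). The optimum, however, is $\big(-\frac12(1-1/\sqrt2),0\big)$. The algorithm fails because $\sigma$ bends segments.

**Example 2** On a ring, let $S$ range over the $m$ arcs of $\lfloor m/2\rfloor$ agents. Each agent lies in $\mathrm{bd}(S)$ for at most four of these arcs. Summing the constraints in (1) gives $\chi\ge\lfloor m/2\rfloor/4$. The choice $w_i=m/4$ gives $\chi\le m/4$. By Theorem 4,

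$$\tfrac18\lfloor m/2\rfloor L\le\Lambda^*\le2mL.$$

Thus no one-layer feedback improves on the linear growth in $m$ of the parameter in [18].

By contrast, suppose that $|\mathrm{bd}(S)|\ge\varepsilon\min\{|S|,m-|S|\}$ for all $S$. Then $\chi\le1/\varepsilon$. Since $\chi\ge1/3$ on every graph, $\Lambda^*$ is of order $L$ on bounded-degree expanders.

## Conclusions

For nonsmooth costs in dimension at least two, an exact time-invariant one-layer algorithm must satisfy the rest conditions of a penalty method at consensus. It follows that the penalty parameter cannot be removed on any graph without leaving the model of Definition 1. Its least effective value is of order $L\chi$ on graphs of bounded degree. When one agent is adjacent to all the others, a single auxiliary scalar removes it.

Two questions remain open. On graphs of large degree, our bounds on $\Lambda^*$ differ by the factor $8\Delta$. On general graphs, we know only that the least number of auxiliary scalars lies between one and the least number of agents with children in a rooted spanning tree.
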